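# A short proof of global convergence for the hybrid LS–FR–PRP conjugate gradient method with Powell restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben Hanachi, Sellami and Belloufi introduced a conjugate gradient method that mixes the Liu–Storey (LS), Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP) parameters and restarts by Powell's criterion. Their main theorem states that, if the initial level set is bounded and the gradient is Lipschitz continuous near it, then every infinite run with strong Wolfe steps satisfies $\liminf\|g_k\|=0$. We give a short, self-contained proof for all line search constants $0<\delta\le\sigma<1$. It uses no sufficient descent condition, no upper bound on the conjugate parameter and no growth estimate for the directions. Separately, we show that sufficient descent holds for $\sigma\le 1/2$ and that descent can fail for $\sigma=0.95$.

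**Mathematics Subject Classification.** 65K05, 90C26, 90C30.

**Keywords.** Hybrid conjugate gradient method, Powell restart, strong Wolfe conditions, global convergence.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and consider the problem

$$\min\{f(x):x\in\mathbb R^n\}.\tag{1}$$

Write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient (CG) method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{3}$$

Throughout, the step size $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{4}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{5}$$

with $0<\delta\le\sigma<1$. We shall need the LS, FR, PRP and Hestenes–Stiefel (HS) choices of $\beta_k$ (see the survey [10]):

$$\beta_k^{\rm LS}=\frac{g_{k+1}^Ty_k}{-g_k^Td_k},\qquad
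\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad
\beta_k^{\rm PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad
\beta_k^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$

Many hybrid methods take convex combinations of such parameters. Andrei [2] combined HS with the Dai–Yuan parameter, and Djordjević combined FR with PRP [6] and LS with FR [7]. Ben Hanachi, Sellami and Belloufi [3] combined LS, FR and PRP in a method called SCH, which also uses the restart criterion of Powell [11].

The main result of [3] is its Theorem 2, on global convergence. The proof there uses a seven-case sufficient descent theorem, the Zoutendijk condition and a uniform bound $\alpha_k\ge\lambda>0$. That bound is asserted without proof in [3, (20)]. Moreover, the descent theorem does not hold for all admissible $\sigma$ (see Section 3).

The closest rigorous arguments that we know follow Gilbert and Nocedal [8]. Their idea is that long steps in slowly turning directions cannot remain in a bounded set. Assuming $\beta_k\ge0$, sufficient descent and gradients bounded away from zero, they proceed in three stages:

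- They derive $\sum\|d_k\|^{-2}<\infty$ and deduce that the changes of the unit direction are square summable.
- They estimate the growth of $\|d_k\|$, using their Property $(*)$, to show that many steps are long.
- They obtain a contradiction on a suitably chosen block of iterations.

Dai *et al.* [4] removed the sufficient descent hypothesis for strong Wolfe steps, and Hager and Zhang [9] gave a variant of the block argument. Dai and Yuan [5] proved convergence of a modified Beale–Powell restart method. As we recall it, their argument already uses Powell's criterion to keep the steps long, and we claim no novelty for that observation.

We keep the geometric idea of [8] and use the restart criterion for the second stage. Our simplification is to replace the first and third stages by one identity each, displayed in (14) and (15). The summability lemma for the directions and the blocks of iterations then disappear, and no external convergence result is needed.

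Section 2 recalls the method, treats descent for $\sigma\le1/2$, and proves the convergence theorem for all $\sigma<1$. The last two parts are independent of each other. Section 3 gives an example in which descent fails, and Section 4 concludes.

## 2. The hybrid method and its algorithm

The parameter of [3] is

$$\beta_k^{\rm New}=\delta_k\beta_k^{\rm LS}+\gamma_k\beta_k^{\rm FR}+(1-\delta_k-\gamma_k)\beta_k^{\rm PRP}.\tag{6}$$

With $\gamma_k=1/2$, the conjugacy condition $d_{k+1}^Ty_k=0$, which means $\beta_k^{\rm New}=\beta_k^{\rm HS}$, gives the trial weight

$$\hat\delta_k=\frac{\beta_k^{\rm HS}-\frac12(\beta_k^{\rm FR}+\beta_k^{\rm PRP})}{\beta_k^{\rm LS}-\beta_k^{\rm PRP}}.\tag{7}$$

This is formula (9) of [3], rearranged. If the denominator vanishes, we allow any real value of $\hat\delta_k$. The weights are then truncated to make (6) a convex combination:

- If $\hat\delta_k\le1/2$, then $\delta_k=\max\{\hat\delta_k,0\}$ and $\gamma_k=1/2$.
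- If $\hat\delta_k>1/2$, then $\delta_k+\gamma_k=1$. Since [3] does not specify which weight is reduced, we allow any $\delta_k\in[1/2,1]$.

**Algorithm (SCH)**

**Step 1.** Choose $x_0$ and $0<\delta\le\sigma<1$. Set $d_0=-g_0$ and $k=0$.

**Step 2.** Stop if $g_k=0$.

**Step 3.** Find $\alpha_k>0$ satisfying (4) and (5), and define $x_{k+1}$ by (2).

**Step 4.** Compute $\beta_k^{\rm New}$. If

$$|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2,\tag{8}$$

restart by setting $\beta_k=0$. Otherwise set $\beta_k=\beta_k^{\rm New}$.

**Step 5.** Define $d_{k+1}$ by (3), increase $k$ by one and return to Step 2.

As usual in an asymptotic statement, the stopping tolerance is set to zero. The initial guess $\alpha_0=0$ in [3], if taken as an actual step, only causes a restart at $x_0$ and shifts the index.

The convergence proof uses just one property of the parameter.

**Lemma 1.** *At every completed iteration of SCH,*

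$$\text{either}\quad\beta_k=0,\qquad\text{or}\quad\beta_k>0\ \text{ and }\ g_{k+1}^Ty_k\ge0.8\|g_{k+1}\|^2.\tag{9}$$

*Proof.* If (8) fails, then $g_{k+1}^Ty_k=\|g_{k+1}\|^2-g_{k+1}^Tg_k>0.8\|g_{k+1}\|^2>0$. The denominator $-g_k^Td_k$ cannot be negative, by (5). Hence the three parameters in (6) are positive, and so is their convex combination. □

### 2.1. The sufficient descent condition

The hypotheses on $f$ are those of [3].

**Assumption 1.** *There is $B>0$ such that $\|x\|\le B$ on the level set $S=\{x:f(x)\le f(x_0)\}$.*

**Assumption 2.** *There is $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $S$.*

Under Assumption 1, $S$ is compact, so $f$ is bounded below.

The next result is a corrected form of [3, Theorem 1], proved by an induction in the manner of Al-Baali [1]. **It is not used in the convergence proof.**

**Theorem 1.** *Let Assumption 1 hold and let $0<\delta\le\sigma\le1/2$. As long as $g_k\ne0$, iteration $k$ of SCH can be carried out, and*

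$$0.15\|g_k\|^2\le-g_k^Td_k\le2.2\|g_k\|^2.\tag{10}$$

*Proof.* A step exists whenever $g_k^Td_k<0$. Indeed, the function $\alpha\mapsto f(x_k+\alpha d_k)-\delta\alpha g_k^Td_k$ has negative derivative at $0$ and tends to $+\infty$ as $\alpha\to\infty$. Any of its minimizers on $[0,\infty)$ is therefore positive and satisfies (4) and (5).

Put $r_k=-g_k^Td_k/\|g_k\|^2$. This equals $1$ for $k=0$ and after each restart. Suppose that $0.15\le r_k\le2.2$ and that (8) fails. Set

$$q=\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}\in(0.8,1.2),\qquad \tau=\frac{g_{k+1}^Td_k}{-g_k^Td_k}\in\left[-\tfrac12,\tfrac12\right].$$

Multiplication by $-g_k^Td_k/\|g_{k+1}\|^2$ turns the LS, FR, PRP and HS parameters into $q$, $r_k$, $qr_k$ and $q/(1+\tau)$, respectively. It turns $\beta_k$ into a number $m>0$, and (3) gives $r_{k+1}=1-\tau m$.

**Case 1.** If $r_k\le1$, then $m$ is a convex combination of numbers not exceeding $1.2$, so $m\le1.2$.

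**Case 2.** If $r_k>1$ and $\hat\delta_k>1/2$, then $m=\delta_kq+(1-\delta_k)r_k\le2.2-\delta_k\le1.7$.

**Case 3.** If $r_k>1$ and $\hat\delta_k\le1/2$, then $\beta_k^{\rm LS}<\beta_k^{\rm PRP}$, $\gamma_k=1/2$ and $\delta_k\ge\hat\delta_k$. Hence $\beta_k\le\beta_k^{\rm HS}$, and $m\le1.2/(1+\tau)$.

For $\tau\ge0$ we thus have $m\le1.7$ and $0.15\le r_{k+1}\le1$. For $\tau<0$ we have $m\le2.4$ and $1\le r_{k+1}\le2.2$. This completes the induction. □

### 2.2. Convergence analysis

We now prove [3, Theorem 2] for the whole range of line search constants.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $0<\delta\le\sigma<1$. Let $\{x_k\}$ be an infinite sequence generated by SCH or, more generally, any infinite sequence satisfying (2)–(5) and (9). Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Put $u_k=d_k/\|d_k\|$ (with $u_k=0$ if $d_k=0$), $t_k=\|x_{k+1}-x_k\|$ and $p_k=-g_k^Tu_k$. Conditions (4) and (5) become

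$$f(x_k)-f(x_{k+1})\ge\delta t_kp_k,\qquad |g_{k+1}^Tu_k|\le\sigma p_k.\tag{11}$$

Thus $p_k\ge0$, the iterates lie in $S$, and $f(x_k)$ is nonincreasing with a finite limit. Also $(1-\sigma)p_k\le y_k^Tu_k\le Lt_k$, which gives the classical estimate of Wolfe and Zoutendijk [12, 13]:

$$\delta(1-\sigma)p_k^2\le L\big(f(x_k)-f(x_{k+1})\big)\longrightarrow0.\tag{12}$$

Suppose that $\|g_k\|\ge c>0$ for all large $k$. In what follows, $k$ is large.

*The steps are long.* If $\beta_k=0$, then $p_{k+1}=\|g_{k+1}\|\ge c$, which (12) excludes. So (9) gives $0.8\|g_{k+1}\|^2\le g_{k+1}^Ty_k\le Lt_k\|g_{k+1}\|$, and

$$t_k\ge\eta:=0.8c/L.\tag{13}$$

In particular, $u_k$ and $u_{k+1}$ are unit vectors.

*The directions turn slowly.* By (3), $g_{k+1}=au_k-bu_{k+1}$ with $a=\beta_k\|d_k\|\ge0$ and $b=\|d_{k+1}\|$. Since $a+b\ge\|g_{k+1}\|\ge c$, (11) and (12) give

$$\frac c2\|u_{k+1}-u_k\|^2\le(a+b)(1-u_k^Tu_{k+1})=g_{k+1}^T(u_k-u_{k+1})\le\sigma p_k+p_{k+1}\longrightarrow0.\tag{14}$$

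*The contradiction.* Since $x_{k+1}=x_k+t_ku_k$, (13) and (14) give, for all large $k$,

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=t_k+x_{k+1}^T(u_{k+1}-u_k)\ge\eta-B\|u_{k+1}-u_k\|\ge\frac\eta2.\tag{15}$$

Hence $x_k^Tu_k\to\infty$, whereas $x_k^Tu_k\le B$. □

**Remark 1.** Assumption 2 can be dropped, because $\nabla f$ is uniformly continuous on the compact set $S$. Indeed, (11) gives $t_kp_k\to0$. If $p_k\ge\varepsilon>0$ along a subsequence, then $t_k\to0$ and $y_k\to0$ along it, contradicting $(1-\sigma)p_k\le\|y_k\|$. Thus $p_k\to0$. In place of (13), the bound $\|y_k\|\ge0.8c$ and uniform continuity give $t_k\ge\eta$ for some $\eta>0$. The rest of the proof is unchanged.

**Remark 2.** Lemma 1 does not depend on formula (7). Theorem 2 therefore holds for any nonnegative coefficients in (6), provided the restart test (8) is kept. Additional restarts also preserve (9).

## 3. Numerical example

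The following exact computation shows that Theorem 1 needs some restriction on $\sigma$, even for strictly convex quadratics. Take $\delta=0.01$, $\sigma=0.95$, $x_0=0$ and

$$f(x)=\frac12x^T\begin{pmatrix}1.95&2\\2&3\end{pmatrix}x-(1,0)\,x.$$

Then $d_0=-g_0=(1,0)^T$. The step $\alpha_0=1$ gives $f(x_1)-f(x_0)=-0.025$ and $g_1=(0.95,2)^T$, so (4) and (5) hold. There is no restart, since

$$|g_1^Tg_0|=0.95<0.9805=0.2\|g_1\|^2.$$

Here $\beta_0^{\rm FR}=4.9025$ and $\beta_0^{\rm LS}=\beta_0^{\rm PRP}=5.8525$. Every admissible choice of weights has $\gamma_0\le1/2$, so $\beta_0\ge5.3775$ and

$$g_1^Td_1\ge-4.9025+0.95\times5.3775=0.206125>0.$$

Thus $d_1$ is an ascent direction, and no step along it satisfies (5).

This run produces no infinite sequence, so it is outside the scope of the convergence statement, both here and in [3]. Theorem 1 rules out such a breakdown for $\sigma\le1/2$. For larger $\sigma$, one may also restart whenever $g_{k+1}^Td_{k+1}\ge0$. Under Assumption 1 a step then always exists, by the first paragraph of the proof of Theorem 1, and Remark 2 covers the modified method.

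## 4. Conclusion

When the initial level set is bounded, every infinite run of SCH with strong Wolfe steps satisfies $\liminf\|g_k\|=0$, for all $0<\delta\le\sigma<1$. If the gradients stayed away from zero, Powell's criterion would keep the steps long and the line search would make consecutive unit directions approach each other. The bounded quantity $x_k^Tu_k$ would then tend to infinity. Sufficient descent holds for $\sigma\le1/2$, but the convergence proof does not need it.
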